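# THE POWER OF FLOW MATCHING ANOMALY DETECTION IS SET BY THE GEOMETRY OF THE SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow matching detector sends an observation to a Gaussian latent space and raises an alarm when the latent norm is large. Its type I error is explicit. We determine its power for references made of low-dimensional data and white noise of standard deviation $\sigma$. The main result is a pointwise formula: the inverse transport equals $E/\sigma$ up to a logarithmic error, where $E$ records how the gradient flow of the squared distance to the support escapes to infinity. The map $E$ does not depend on the density. The error bound does not depend on the ambient dimension and is optimal up to a universal constant.

In high dimension, and under an explicit width condition, the power against an anomaly at $a$ is then that of a noncentral chi-squared test with parameter $\|E(a)\|^2/\sigma^2$. The zero set of $E$ is a hull that fills the holes and bridges the gaps of the support. On this hull the exact detector does no better than chance, even when the anomaly is far from all normal data.

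## 1 INTRODUCTION

An anomaly detector decides whether an observation $x\in\mathbb R^d$ comes from a reference distribution $P_{\mathcal H_0}$. Anonymous (2027) proposes to learn the flow matching map $T$ from $\mathcal N(0,I_d)$ to $P_{\mathcal H_0}$ and to reject when $S(x)=\|T^{-1}(x)\|^2$ exceeds a $\chi^2_d$ quantile.

Any transport to the Gaussian gives such a test the correct level. What depends on flow matching is which anomalies the test finds. That paper computes the power for a Gaussian reference and approximates the mean of $S$ for a spherical one. Otherwise the power is measured experimentally, and the image AUROCs range from 0.503 to 0.993.

The question is hard because anomalies are not typical of the reference. Estimates in $L^2(P_{\mathcal H_0})$ say nothing about them. Moreover, their trajectories run into the medial axis of the data, where the velocity field becomes discontinuous as the noise vanishes. We control every trajectory, including those that slide along the medial axis.

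**Related works.** Bomatter et al. (2026) calibrate the level of other latent-space tests. Zhang et al. (2021) show that no single-sample test is powerful against all alternatives, and point to estimation error to explain failures of likelihood on disjoint supports. For the latent norm, we find failures with an exact model and well-separated anomalies. That invertible flows must bridge the components of their target is known (Cornish et al., 2020). We identify the bridges.

The map $T$ is the heat flow map of Kim & Milman (2012), and the convexity behind Lemma 1 is standard in its study (Mikulincer & Shenfeld, 2023). Permenter & Yuan (2024) and Wan et al. (2025) relate low-noise denoising to projection on the support. Pierret et al. (2026) study the latent cells of finite data sets. The closest analysis is that of Biccari et al. (2026). For finite data and in the generative direction, they obtain a distance-gradient inclusion as a subsequential late-time limit, with trajectory error bounds away from Voronoi interfaces. Our bound concerns the whole inverse map, allows general compact supports, and holds on the interfaces.

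The distance flow comes from computational geometry (Edelsbrunner, 2003; Giesen & John, 2003; Lieutier, 2004). For finite data, our hull is the bounded part of the flow complex of Giesen and John. Comparing gradient curves of nearby convex functions, and rescaling a distance flow into a 1-Lipschitz map, are classical devices (Brezis, 1973; Petrunin, 2007).

This paper makes three contributions:

- A geometric formula for $T^{-1}$, valid at every point, with an optimal dimension-free error (Theorem 1 and Proposition 2).
- An exact description of the anomalies that the detector misses in the low-noise limit, with a non-asymptotic bound on its power against them (Theorem 2).
- A formula for the power in high dimension (Theorem 3), which also holds for the exact minimizer of the empirical training loss (Corollary 2).

## 2 CONDITIONAL FLOW MATCHING

The reference is the law of clutter plus white noise,
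$$P_{\mathcal H_0}=\mu*\mathcal N(0,\sigma^2I_d),\qquad \sigma>0,$$
where $\mu$ has compact support $K$. Fix $R>0$ with $\operatorname{diam}K\le R$. Throughout, $Z\sim\mathcal N(0,I_d)$, and $B(a,\rho)$ is a closed ball.

Draw $x_0\sim\mathcal N(0,I_d)$ and $x_1\sim P_{\mathcal H_0}$ independently, and set $x_t=(1-t)x_0+tx_1$. The conditional flow matching loss is minimized by $u_t(x)=\mathbb E[x_1-x_0\mid x_t=x]$. The time-one map $T$ of this field sends $\mathcal N(0,I_d)$ to $P_{\mathcal H_0}$ (Lipman et al., 2023). Training on $\mu$ with terminal noise $\sigma_{\min}=\sigma$, as in that work, gives the same map.

For $\tau>0$, define the convex function
$$f_\tau(y)=\frac1\tau\log\int\exp\Big(\tau\langle y,a\rangle-\frac{\tau^2}2\|a\|^2\Big)\,\mu(da).$$

**Lemma 1.** *We have $T^{-1}(x)=y(0)$, where*
$$y'(\tau)=\nabla f_\tau(y(\tau)),\qquad y(1/\sigma)=x/\sigma. \tag{1}$$
*Moreover $y'\in\operatorname{conv}K$, so that $\sigma\|T^{-1}(x)\|\ge\operatorname{dist}(x,\operatorname{conv}K)$.*

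*Proof.* See Appendix A.1. □

Our quantitative statements use one assumption, with constants $k\ge0$ and $N\ge1$:
$$\mu(B(a,\rho))\ge N^{-1}(\rho/R)^k\qquad\text{for all }a\in K,\ 0<\rho\le R. \tag{A}$$
It holds for densities bounded below on compact $k$-dimensional manifolds, and for finite mixtures of these. It holds with $k=0$ for atoms of weight at least $1/N$. It requires no smoothness, reach or connectedness.

## 3 A GEOMETRIC SCORE FROM THE DISTANCE FLOW

### 3.1 The escape map

Let $\Gamma(x)$ be the set of points of $K$ nearest to $x$. The *distance flow* pushes a point away from its nearest neighbors:
$$\frac{d}{ds}\phi_s(x)\in\phi_s(x)-\operatorname{conv}\Gamma(\phi_s(x)),\qquad\phi_0(x)=x. \tag{2}$$
The operator $\operatorname{conv}\Gamma$ is the subdifferential of a convex Lipschitz function (Appendix A.2). Thus (2) is a Lipschitz perturbation of a maximal monotone evolution, and it has a unique locally Lipschitz solution on $[0,\infty)$ (Brezis, 1973, Chapter III).

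We define the *escape map* and the *flow hull* of $K$ by
$$E(x)=\lim_{s\to\infty}e^{-s}\phi_s(x),\qquad W=\{x:E(x)=0\}.$$
Both depend on $K$ alone.

### 3.2 The flow hull

A point $c$ is *critical* if $c\in\operatorname{conv}\Gamma(c)$. The midpoint of a shortest segment between two clusters that make up $K$ is an example.

**Proposition 1.** *For every nonempty compact $K$:*

1. *$E$ is well defined and 1-Lipschitz. The set $W$ consists of the points with bounded orbit, $K\subset W\subset\operatorname{conv}K$, and*
$$\operatorname{dist}(x,\operatorname{conv}K)\le\|E(x)\|\le\operatorname{dist}(x,W).$$
2. *$W$ contains every bounded component of $\mathbb R^d\setminus K$, and every segment $[a,c]$ with $c$ critical and $a\in\Gamma(c)$. The maximum of $\operatorname{dist}(\cdot,K)$ on $W$ is attained at a critical point. Hence $W=K$ exactly when no critical point lies outside $K$.*
3. *If $x=\sum_iw_ia_i$ is a convex combination of points of $K$, then*
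$$\|E(x)\|^2\le\tfrac12\Big(\sum_iw_i\|a_i-x\|^2-\operatorname{dist}(x,K)^2\Big).$$
4. *$W$ is a decreasing intersection of closed topological balls. In particular, it is connected.*

The proof is in Appendix B. By item 3, a blend of normal points has a small $\|E\|$ whenever its ingredients are almost its nearest neighbors, however far away they are.

## 4 FROM THE SUPPORT TO THE DETECTION STATISTIC

For $r\ge0$, put
$$\ell(r)=\log_+\frac{R(r+2R)}{\sigma^2},\qquad \Delta(r)=2+2(1+\log N)\,\ell(r)+k\,\ell(r)^2,$$
where $\log_+=\max(\log,0)$.

**Theorem 1.** *Under (A), for every $d$, every $\sigma>0$ and all $x,x'\in\mathbb R^d$,*
$$\boxed{\ \Big\|T^{-1}(x)-\frac{E(x')}{\sigma}\Big\|^2\le\frac{\|x-x'\|^2}{\sigma^2}+\Delta\big(\operatorname{dist}(x,K)\big).\ } \tag{3}$$

The proof is in Appendix A.3. The velocities of the two flows can differ by order $R$ near the medial axis, however small $\sigma$ is. We therefore compare their potentials, which are a soft maximum and a hard maximum of the same affine functions.

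Taking $x'=x$ gives $|\sqrt{S(x)}-\|E(x)\|/\sigma|\le\sqrt\Delta$. The detector compares $\sqrt S$ with a threshold near $\sqrt d$, so the density of $\mu$ has little effect when $\Delta\ll d$. The coefficient one in front of $\|x-x'\|^2/\sigma^2$ will let us treat noisy observations at the scale of the $\chi^2$ fluctuations.

The error, including its squared logarithm, cannot be improved.

**Proposition 2.** *For every $k\ge2$ there are examples satisfying (A), with $N=4$, $R=5$ and $\sigma$ arbitrarily small, in which some $x$ has*
$$\|T^{-1}(x)-E(x)/\sigma\|^2\ge\Delta(\operatorname{dist}(x,K))/20000 .$$

Without (A), the same limit holds.

**Corollary 1.** *For every compactly supported $\mu$, $\sigma T^{-1}\to E$ uniformly on bounded sets as $\sigma\to0$.*

Corollary 1 is proved in Appendix A.3 and Proposition 2 in Appendix A.4.

## 5 DETECTING A SIGNAL OF INTEREST

Let $\lambda$ be the $(1-\alpha)$-quantile of $\chi_d^2$. We consider
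$$\mathcal H_0:\ x=\xi+\sigma Z,\ \ \xi\sim\mu,\qquad\qquad\mathcal H_1:\ x=a+\sigma Z,$$
and write $P_d(a)=\mathbb P(S(a+\sigma Z)>\lambda)$ for the probability of detection. Random anomalies are handled by averaging over $a$. In particular, the power against a signal $p$ added to the reference is $\mathbb E\,P_d(\xi+p)$.

Let $\ell_*$ and $\Delta_*$ be the values of $\ell$ and $\Delta$ at $r=R+6\sigma\sqrt d$.

**Theorem 2.** *Assume (A). In items 1 and 2, let $d\ge3$ and $e^{-d/2}\le\alpha<1$.*

1. *For every $a\in W$,*
$$P_d(a)\le\alpha+\frac{\Delta_*}{2\sqrt d}.$$
2. *If $\|E(a)\|\ge\sigma\big(2\sqrt d+\sqrt{4d+\Delta_*}\big)$, then $P_d(a)\ge1-e^{-d/2}$.*
3. *Fix $d$ and $\mu$, and let $\sigma\to0$ with $\log^2(1/\sigma)\ll\lambda\ll\sigma^{-2}$. Then, for every $a\in\mathbb R^d$,*
$$P_d(a)\longrightarrow\mathbf 1_{\{a\notin W\}}.$$

The proof is in Appendix C.1. Integrating item 1 over $\alpha$ shows that any distribution of anomalies on $W$ has AUROC at most $\frac12+\Delta_*/(2\sqrt d)+e^{-d/2}$.

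These anomalies can be easy to detect by other means. The test $\operatorname{dist}(x,K)^2>\sigma^2\lambda$ has level at most $\alpha$. Its power is at least $1-e^{-d/2}$ whenever $\operatorname{dist}(a,K)\ge4\sigma\sqrt d$.

To describe the full transition, define the effective rank
$$\kappa=\min_F\Big\{\dim F+\frac2\sigma\,\mathbb E\max_{b,b'\in K}\langle Z_{F^\perp},b-b'\rangle\Big\}.$$
Here $F$ ranges over linear subspaces, and $Z_{F^\perp}$ is the projection of $Z$ on $F^\perp$.

**Theorem 3.** *Assume (A), $d\ge3$ and $e^{-d/2}\le\alpha<1$. Set $M(a)=\|E(a)\|^2/\sigma^2$. Then*
$$\sup_{a\in\mathbb R^d}\Big|P_d(a)-\Big(1-F_{\chi'^2_d(M(a))}(\lambda)\Big)\Big|\le C_\alpha\Big(\frac{\Delta_*+\kappa}{\sqrt d}\Big)^{1/4}, \tag{4}$$
*where $F_{\chi'^2_d(M)}$ is the noncentral chi-squared CDF and $C_\alpha$ depends only on $\alpha$.*

The proof is in Appendix C.2. This is the Gaussian power formula of Anonymous (2027), with $\|E(a)\|^2/\sigma^2$ in place of the signal-to-noise ratio $p^\top\Sigma^{-1}p$.

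Fix $\alpha$, $k$ and $N$, and let $d\to\infty$. The right side of (4) vanishes in each of the following regimes:

- $K$ spans $o(\sqrt d)$ dimensions and $\log_+(R/\sigma)=o(d^{1/4})$.
- $K$ is any set satisfying (A), and $R/\sigma\le d^\gamma$ for a fixed $\gamma$ with $\gamma k/(k+1)<1/2$ (Appendix C.3). This includes $R^2\asymp\sigma^2d$, where clutter and noise have comparable energy.

In these regimes, applying (4) at two quantiles shows that two-sided tests on $S$ also have trivial power on $W$.

The results carry over to training on a finite sample.

**Corollary 2.** *Assume (A). Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$, and use the flow matching map of $\mu_n*\mathcal N(0,\sigma^2I_d)$ in the detector. Let $H=4^kNe^{k\ell_*}$, $\delta\in(0,1)$ and $n\ge8H\log(H/\delta)$. With probability at least $1-\delta$, items 1 and 2 of Theorem 2 and Theorem 3 hold for this detector, with the same $E$, $W$ and $\kappa$, and with $N$ replaced by $2\cdot8^kN$.*

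The proof is in Appendix C.4. Since $K\subset W$, the corollary also controls the type I error of the trained detector.

The escape maps in the following examples are computed in Appendix B.

**Example 1: An interferer with random phase.** Let $\mu$ be uniform on a circle of radius $r$. Then $W$ is the disc and $\|E(x)\|=\operatorname{dist}(x,W)$. Add a target $p$ in the plane of the circle, with $\|p\|=\theta r$ and $0<\theta<2$. The point $\xi+p$ lies in the disc with probability $\arccos(\theta/2)/\pi$. If $r/\sigma\gg d^{1/4}$ and $\log(r/\sigma)\ll d^{1/4}$, then (4) shows that the power tends to
$$1-(1-\alpha)\frac{\arccos(\theta/2)}{\pi}.$$
A target as strong as the interferer is missed about one time in three, although its signal-to-noise ratio diverges.

**Example 2: Separated classes.** Let $\mu$ be uniform on $re_1,\dots,re_n$, with $n\le d$, so that $k=0$ and $N=n$. Then $W$ is the whole simplex and $\|E(x)\|=\operatorname{dist}(x,W)$. If $(1+\ell_*)\log n\ll\sqrt d$, every blend of the classes is detected with probability at most $\alpha+o(1)$. This includes their average, which is at distance $r\sqrt{1-1/n}$ from all of them.

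**Example 3: An arc.** Let $K$ be an arc of the unit circle with half-angle $\beta\le\pi/2$. For $v\in K$ and $0\le\theta\le1$,
$$\|E(\theta v)\|=\operatorname{dist}(\theta v,K)\cos\beta .$$
Thus the score is in general neither the distance to the support nor the distance to its convex hull. For a half circle, the whole half disc belongs to $W$.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE DIRECTIONS

For low-dimensional data in white noise, the latent norm of flow matching measures the rate of escape under the distance flow. In the low-noise limit, the detector tests membership in the flow hull $W$. This agrees with membership in the support exactly when the distance function has no critical point off the support.

The results concern exact minimizers of the population or empirical loss. A network with small loss may behave differently far from the data, so we do not claim to explain any particular benchmark score. The fixed-level results need the intrinsic dimension to be small compared with $d$. Theorem 3 also fails if $\kappa$ is dropped (Appendix C.3). Finding the power curve when $\kappa\gtrsim\sqrt d$, and treating unbounded or full-dimensional clutter, remain open.

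## A BOUNDS ON THE INVERSE TRANSPORT

### A.1 The transport as a convex gradient flow

*Proof of Lemma 1.* Bayes' formula gives
$$m_\tau(y):=\nabla f_\tau(y)=\mathbb E[\xi\mid\tau\xi+Z=y]\in\operatorname{conv}K .$$
This field extends continuously to $\tau=0$. Its Jacobian is $\tau$ times the posterior covariance, so it is $\tau R^2$-Lipschitz and (1) is well posed.

Write $x_1=\xi+\sigma w$ with $w$ standard Gaussian. Then $x_t=t\xi+n_t$, where $n_t=(1-t)x_0+t\sigma w$ has covariance $s_t^2I_d$ and $s_t^2=(1-t)^2+t^2\sigma^2$. Gaussian regression gives $\mathbb E[\sigma w-x_0\mid n_t,\xi]=(\dot s_t/s_t)n_t$. Hence, with $\tau(t)=t/s_t$,
$$u_t(x)=m+\frac{\dot s_t}{s_t}(x-tm),\qquad m=m_{\tau(t)}(x/s_t).$$
If $\dot\psi_t=u_t(\psi_t)$, it follows that
$$\frac d{dt}\frac{\psi_t}{s_t}=\dot\tau(t)\,m_{\tau(t)}\Big(\frac{\psi_t}{s_t}\Big).$$
Now $\dot\tau=(1-t)/s_t^3$, so $\tau$ increases from $0$ to $1/\sigma$. Since $s_0=1$ and $s_1=\sigma$, this proves (1). The same computation with $n_t=s_tx_0$ and $s_t=1-(1-\sigma)t$ covers the $\sigma_{\min}$ path.

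Finally, $x-\sigma y(0)=\sigma\int_0^{1/\sigma}y'\,d\tau\in\operatorname{conv}K$, which gives the last claim. □

### A.2 Comparison of the two flows

Define
$$g_\tau(y)=\max_{a\in K}\Big(\langle y,a\rangle-\frac\tau2\|a\|^2\Big).$$
This function is convex, and $f_\tau\le g_\tau$. The maximizers are the points of $\Gamma(y/\tau)$, so $\partial g_\tau(y)=\operatorname{conv}\Gamma(y/\tau)$.

By (2), the path $Y_x(\tau)=\tau\,\phi_{\log(1/\tau)}(x)$ satisfies
$$Y_x'(\tau)\in\partial g_\tau(Y_x(\tau))\quad\text{for a.e. }\tau\in(0,1),\qquad Y_x(1)=x. \tag{5}$$
Its derivative lies in $\operatorname{conv}K$. Therefore $E(x)=Y_x(0^+)$ exists and
$$x-E(x)\in\operatorname{conv}K. \tag{6}$$
The rescaled path $\sigma^{-1}Y_x(\sigma\tau)$ solves the same inclusion on $(0,1/\sigma)$, and runs from $E(x)/\sigma$ to $x/\sigma$.

**Lemma 2.** *Let $p_\tau,q_\tau$ be convex functions. Let $y,\tilde y$ be Lipschitz paths with $y'\in\partial p_\tau(y)$ and $\tilde y'\in\partial q_\tau(\tilde y)$ almost everywhere. Then $e=y-\tilde y$ satisfies, almost everywhere,*
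$$-\frac12\frac d{d\tau}\|e\|^2\le(q_\tau-p_\tau)(y)-(q_\tau-p_\tau)(\tilde y).$$

*Proof.* Convexity gives $\langle e,y'\rangle\ge p_\tau(y)-p_\tau(\tilde y)$ and $\langle e,\tilde y'\rangle\le q_\tau(y)-q_\tau(\tilde y)$. Subtract the first inequality from the second. □

### A.3 Proof of Theorem 1 and Corollary 1

Let $y$ solve (1), and let $\tilde y(\tau)=\sigma^{-1}Y_{x'}(\sigma\tau)$. Apply Lemma 2 with $p=f$ and $q=g$, and use $g_\tau\ge f_\tau$. For every $\tau_1\in[0,1/\sigma]$,
$$\|y(\tau_1)-\tilde y(\tau_1)\|^2\le\frac{\|x-x'\|^2}{\sigma^2}+2I,\qquad I:=\int_0^{1/\sigma}(g_\tau-f_\tau)(y(\tau))\,d\tau. \tag{7}$$

It remains to bound $I$. Put $r=\operatorname{dist}(x,K)$ and $\Lambda=(r+2R)/\sigma$. For $a\in K$, the path $y(\tau)-\tau a$ has speed at most $R$, and its norm at $\tau=1/\sigma$ is at most $(r+R)/\sigma$. Hence $\|y(\tau)-\tau a\|\le\Lambda$ throughout.

The function $j(a)=\langle y(\tau),a\rangle-\frac\tau2\|a\|^2$ is therefore $\Lambda$-Lipschitz on $K$, because
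$$j(a)-j(b)=\Big\langle a-b,\ y(\tau)-\tau\frac{a+b}2\Big\rangle .$$
Let $a^*$ maximize $j$ on $K$. Restricting the integral that defines $f_\tau$ to $B(a^*,\rho)$ gives
$$(g_\tau-f_\tau)(y(\tau))\le\Lambda\rho+\frac1\tau\log\frac1{\mu(B(a^*,\rho))}. \tag{8}$$

Let $\tau_0=1/(\Lambda R)$, and note that $\log_+\frac1{\sigma\tau_0}=\ell(r)$.

- For $\tau\le\tau_0$, take $\rho=R$. The ball has full mass, so this range contributes at most $1$ to $I$.
- For $\tau_0<\tau\le1/\sigma$, take $\rho=R\tau_0/\tau$. By (A), the right side of (8) is at most $\big(1+\log N+k\log(\tau/\tau_0)\big)/\tau$.

Integrating,
$$2I\le2+2(1+\log N)\ell(r)+k\ell(r)^2=\Delta(r). \tag{9}$$
Inequality (7) at $\tau_1=0$ is now (3). □

**Remark 1.** The proof uses only $\mu(K)=1$ and the inequality in (A) at radii $\rho\ge Re^{-\ell(r)}$. The set $K$ may be larger than the support.

*Proof of Corollary 1.* Fix $\rho>0$. Since $K$ is the compact support of $\mu$, the number $\omega=-\log\inf_{a\in K}\mu(B(a,\rho))$ is finite. Using this fixed $\rho$ in (8) for $\tau>\tau_0$ gives $I\le1+\omega\ell(r)+\Lambda\rho/\sigma$. By (7),
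$$\|\sigma T^{-1}(x)-E(x)\|^2\le2\sigma^2(1+\omega\ell(r))+2\rho(r+2R).$$
Let $\sigma\to0$, and then $\rho\to0$. □

### A.4 Optimality of the error

*Proof of Proposition 2.* Fix $k\ge2$ and let $J$ be a large integer. Set
$$\sigma=e^{-2J},\qquad\delta=1/J,\qquad\omega=(k-1)J/2,$$
and, for $1\le j\le J$,
$$h_j=\tfrac14\sqrt\omega\,e^{j-2J},\qquad I_j=[1-j\delta,\,1-(j-1)\delta].$$
On $\mathbb R\times\mathbb R^J\times\mathbb R$, let $\mu$ be the law of
$$\big(t,\ b,\ \pm\sqrt{4-2\delta t}\big).$$
Here $t$ is uniform on $[0,1]$ and the sign is independent and uniform. With probability $e^{-\omega}$, independently, $b=0$; we call this part the *line*. Otherwise $b=h_je_j$ for the index $j$ with $t\in I_j$; we call this part *rail $j$*. For large $J$, all $h_j\le e^{-J/2}$ and $\operatorname{diam}K\le5$.

*Assumption (A).* Consider a ball of radius $\rho\le5$ about a point of $K$ with first coordinate $t$.

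If $\rho\ge4e^{-J/2}$, the ball contains all rail points of the same sign with $|t'-t|\le\rho/4$. Its mass is at least $\frac14(\rho/5)$.

If $\rho<4e^{-J/2}$, use the line or rail through the center. The mass is at least $e^{-\omega}\rho/8$, and $e^{-\omega}\ge(\rho/4)^{k-1}$. Thus (A) holds with $N=4$ and $R=5$.

*The distance flow.* The squared distance from $(v,0,0)$ to a point of $K$ is $(t-v-\delta)^2+\|b\|^2$ plus a term that depends only on $v$. So the nearest points have $b=0$ and come in symmetric pairs.

Start at $x=(1-\delta,0,0)$. The orbit stays on the first axis, and $\phi_s(x)=(1-\delta-\delta s,0,0)$ for $s\le J$. In particular, the $J$ middle coordinates of $E(x)$ vanish.

*The transport.* By symmetry, the last coordinate of the solution $y$ of (1) is zero. Write $y_0$ for its first coordinate and $y_1,\dots,y_J$ for the middle ones. Relative to the prior, the posterior of $(t,b)$ has density proportional to
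$$\exp\Big(-\frac{\tau^2}2(t-\bar t)^2+\tau\sum_{i=1}^Jb_iy_i-\frac{\tau^2}2\|b\|^2\Big),\qquad\bar t=\frac{y_0}\tau+\delta .$$
For $j\ge1$, $y_j'$ equals $h_j$ times the posterior probability of rail $j$. Since $y_j(1/\sigma)=0$, we get $y_j(0)\le y_j(\tau)\le0$.

We claim that $|y_j(0)|\ge\sqrt\omega/16$ for every $j\ge1$. We may suppose $|y_j(0)|\le\sqrt\omega/2$.

Consider the times $\tau=e^{2J-s}$ with $s\in[j-\frac23,j-\frac13]$. Then $\tau\ge e^J$ and $\tau h_j\le\sqrt\omega/2$. By (7) and (9), for large $J$,
$$|\bar t-(1-\delta s)|\le\sqrt\Delta/\tau\le\delta/6 .$$
Hence $\bar t$ is at distance at least $\delta/6$ from the complement of $I_j$.

Put $\epsilon=2e^{-\tau^2\delta^2/72}$. After normalizing the Gaussian factor in $t$, the weights satisfy the following bounds:

- the line has weight at most $e^{-\omega}$;
- the other rails together have weight at most $\epsilon$, because $y_i\le0$;
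- rail $j$ has weight at least $(1-e^{-\omega})(1-\epsilon)e^{-3\omega/8}$.

For large $J$, uniformly in $j$, rail $j$ thus has posterior probability at least $1/2$. Integrating $y_j'$ over these times gives
$$|y_j(0)|\ge\tfrac18\sqrt\omega\,(e^{2/3}-e^{1/3})\ge\sqrt\omega/16,$$
which proves the claim.

Summing over $j$ yields $\|T^{-1}(x)-E(x)/\sigma\|^2\ge J\omega/256\ge kJ^2/1024$. Since $\ell=4J+O(1)$, we have $\Delta=(16+o(1))kJ^2$, and the result follows. □

## B GEOMETRY OF THE FLOW HULL

*Proof of Proposition 1.*

**Item 1.** Existence was shown in Appendix A.2. Lemma 2 with $p=q=g$ shows that $E$ is 1-Lipschitz and that (5) has a unique solution. Equation (6) gives the lower bound on $\|E\|$ and the inclusion $W\subset\operatorname{conv}K$. The Lipschitz property gives the upper bound.

The semigroup property gives $E(\phi_s(x))=e^sE(x)$. So an orbit that starts in $W$ stays in $W$ and is bounded. Conversely, a bounded orbit has $E=0$. Critical points, which include the points of $K$, are fixed by (2) and so lie in $W$.

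**Item 2.** We have $\frac12\operatorname{dist}(x,K)^2=\frac12\|x\|^2-g_1(x)$. The chain rule for convex functions and (2) give, almost everywhere,
$$\frac d{ds}\,\frac12\operatorname{dist}(\phi_s,K)^2=\|\dot\phi_s\|^2. \tag{10}$$
So an orbit that starts outside $K$ never meets $K$. If it starts in a bounded component of the complement, it is bounded.

Let $c$ be critical, $a\in\Gamma(c)$ and $\theta\in[0,1]$. The point $a$ is a nearest point all along $[a,c]$. Hence $a+\min(\theta e^s,1)(c-a)$ is a bounded solution of (2).

Finally, let $x\in W$. By (10), $\int_0^\infty\|\dot\phi_s\|^2ds<\infty$. Choose times at which (2) holds and along which $\dot\phi_s\to0$ and $\phi_s(x)\to c$. The graph of $\partial g_1$ is closed, so $c$ is critical. By (10), $\operatorname{dist}(c,K)\ge\operatorname{dist}(x,K)$. Apply this to a maximizer of the distance on the compact set $W$.

**Item 3.** Put $v=\sum_iw_i\|a_i-x\|^2$, $r=\operatorname{dist}(x,K)$ and $e(\tau)=Y_x(\tau)-\tau x$. We have
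$$g_\tau(y)\ge\langle y,x\rangle-\tfrac\tau2(\|x\|^2+v),\qquad g_\tau(\tau x)=\tfrac\tau2(\|x\|^2-r^2).$$
By convexity,
$$\langle e,e'\rangle\ge g_\tau(Y_x)-g_\tau(\tau x)-\langle e,x\rangle\ge-\tfrac\tau2(v-r^2).$$
Integrate over $[0,1]$, using $e(1)=0$ and $e(0)=E(x)$.

**Item 4.** Choose any $\mu$ with support $K$, and let $r_n=4^{-n}$. By Corollary 1, pick $\sigma_n$ whose transport $T_n$ satisfies $\|\sigma_nT_n^{-1}-E\|\le r_n/2$ on the unit neighborhood of $\operatorname{conv}K$.

The set $D_n=T_n(B(0,r_n/\sigma_n))$ is a closed topological ball. By Lemma 1 and item 1, both $D_n$ and $\{\|E\|\le r_n/2\}$ lie in that neighborhood. Therefore
$$\{\|E\|\le r_n/2\}\subset D_n\subset\{\|E\|\le3r_n/2\}.$$
Since $3r_{n+1}/2<r_n/2$, the sets $D_n$ decrease to $W$. □

**Computations for the examples.** By uniqueness, it suffices to exhibit a solution of (2) or (5).

*Circle.* For a circle of radius $r$ centered at the origin of a plane $F$, $g_\tau(y)=r\|y_F\|-\tau r^2/2$. As $\tau$ decreases from $1$ to $0$, the component $y_F$ moves radially toward $0$ at speed $r$ and stops there. The other component is constant. So $x-E(x)$ is the projection of $x$ on the disc.

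*Classes.* Here $g_\tau(y)=r\max_{i\le n}y_i-\tau r^2/2$. The largest of the first $n$ coordinates are lowered together, at total rate $r$. Hence $E(x)_i=\min(x_i,h)$ for $i\le n$, where $\sum_{i\le n}(x_i-h)_+=r$, and the other coordinates are unchanged. This says that $x-E(x)$ is the projection of $x$ on the simplex.

*Arc.* Center the arc on $e_1$. For $\theta<1$, the orbit of $\theta v$ moves radially and reaches $0$ when $e^s=1/(1-\theta)$. On the negative first axis, the nearest points are the two endpoints, whose midpoint is $\cos\beta\,e_1$. Thus $\phi_s(0)=(1-e^s)\cos\beta\,e_1$, and $E(\theta v)=-(1-\theta)\cos\beta\,e_1$.

## C DETECTION OF A SIGNAL OF INTEREST: COMPUTATIONS

We use three facts, for $d\ge3$ and $\alpha\ge e^{-d/2}$.

**(F1)** The event $\Omega=\{\|Z\|<2\sqrt d\}$ has probability at least $1-e^{-d/2}$, by Gaussian concentration. In particular, $\lambda\le4d$.

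**(F2)** The density of $\chi_d^2$ is maximal at $d-2$. By Stirling's lower bound, it is at most $(4\pi(d-2))^{-1/2}\le1/(2\sqrt d)$. The same bound holds for $\chi'^2_d(M)$, which is a mixture of the laws $\chi^2_{d+2j}$, $j\ge0$.

**(F3)** Call $a$ *far* if $\operatorname{dist}(a,\operatorname{conv}K)\ge4\sigma\sqrt d$. If $a$ is far, then on $\Omega$ both $S(a+\sigma Z)$ and $\|E(a)/\sigma+Z\|^2$ exceed $4d\ge\lambda$, by Lemma 1 and Proposition 1. If $a$ is not far, then on $\Omega$ we have $\operatorname{dist}(a+\sigma Z,K)\le R+6\sigma\sqrt d$. So (3) and (9) hold at $x=a+\sigma Z$ with $\Delta_*$.

### C.1 Proof of Theorem 2

**Item 1.** A point $a\in W$ is not far. On $\Omega$, inequality (3) with $x'=a$ gives
$$S(a+\sigma Z)\le\|Z\|^2+\Delta_* .$$
Outside $\Omega$, $\|Z\|^2\ge\lambda$. In both cases an alarm implies $\|Z\|^2>\lambda-\Delta_*$. Now apply (F2).

**Item 2.** If $a$ is far, use (F3). Otherwise, on $\Omega$,
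$$\sqrt{S(a+\sigma Z)}\ge\|E(a)\|/\sigma-\sqrt{\|Z\|^2+\Delta_*}>2\sqrt d\ge\sqrt\lambda .$$

**Item 3.** For fixed $a$ and $Z$, (3) gives $\|T^{-1}(a+\sigma Z)-E(a)/\sigma\|=O(\log(1/\sigma))$. So for small $\sigma$ the test rejects if and only if $E(a)\ne0$. Conclude by dominated convergence. □

### C.2 Proof of Theorem 3

Put $\eta=(\Delta_*+\kappa)/\sqrt d$. We may assume $\eta\le1$. Note that $e^{-d/2}\le2/\sqrt d\le\eta$.

Let $\zeta=E(a)/\sigma$, $M=\|\zeta\|^2$, $S=S(a+\sigma Z)$ and $G=\|\zeta+Z\|^2\sim\chi'^2_d(M)$. We bound the probability that exactly one of $S$ and $G$ exceeds $\lambda$. By (F1) and (F3), we may assume that $a$ is not far and work on $\Omega$, at a cost of at most $\eta$.

*Step 1: most of the noise passes through the flow unchanged.* Let $F$ attain $\kappa$, and write $Z=Z_F+Z_\perp$. Set
$$w=\max_{b,b'\in K}\langle Z_\perp,b-b'\rangle,\qquad Q=\|Z_F\|^2+\Delta_*+2w/\sigma .$$
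Then $\mathbb EQ=\eta\sqrt d$.

Let $y$ solve (1) with $x=a+\sigma Z$, and let $\tilde y(\tau)=\sigma^{-1}Y_a(\sigma\tau)+Z_\perp$. The path $\tilde y$ follows subgradients of $q_\tau=g_\tau(\cdot-Z_\perp)$. The values of $q_\tau-g_\tau$ lie in an interval of length $w$. Hence
$$(q_\tau-f_\tau)(y)-(q_\tau-f_\tau)(\tilde y)\le(g_\tau-f_\tau)(y)+w .$$
The difference $y-\tilde y$ equals $Z_F$ at time $1/\sigma$. By Lemma 2 and (9), its value $e$ at time $0$ satisfies $\|e\|^2\le Q$.

Both paths have velocities in $\operatorname{conv}K$. Therefore $\sigma(e-Z_F)\in\operatorname{conv}K-\operatorname{conv}K$, and $|\langle Z_\perp,e-Z_F\rangle|\le w/\sigma$.

Since $y(0)=\zeta+Z_\perp+e$,
$$S-G=2\langle\zeta+Z_\perp,e-Z_F\rangle+\|e\|^2-\|Z_F\|^2 .$$
It follows that
$$|S-G|\le4\sqrt{MQ}+2Q. \tag{11}$$

*Step 2: the two decisions agree.* Let $q=\eta^{3/4}$ and $m=M/\sqrt d$. Markov's inequality gives $\mathbb P(Q>q\sqrt d)\le\eta^{1/4}$. Outside this event, (11) shows that the decisions can differ only if
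$$|G-\lambda|\le t:=\sqrt d\,(4\sqrt{mq}+2q).$$
Choose $c=c(\alpha)\ge1$ such that $4\sqrt m+2+\sqrt{2/\alpha}\le m/2$ for all $m\ge c$.

If $m\le c\eta^{-1/4}$, then (F2) gives
$$\mathbb P(|G-\lambda|\le t)\le t/\sqrt d\le(4\sqrt c+2)\eta^{1/4}.$$

Suppose instead that $m>c\eta^{-1/4}$. Chebyshev's inequality gives $\lambda\le d+\sqrt{2d/\alpha}$, so $\lambda+t\le d+M/2$. The variable $G$ has mean $d+M$ and variance $2d+4M$. Therefore
$$\mathbb P(G\le\lambda+t)\le\frac{2d+4M}{(M/2)^2}\le\frac{24}m\le24\eta^{1/4}.$$
Adding the exceptional probabilities proves (4). □

### C.3 The effective rank

By (A) and disjointness of balls, a subset of $K$ with pairwise distances greater than $\rho\le R$ has at most $N(2R/\rho)^k$ points. Let $F$ be the span of a maximal such set. Every point of $K$ is within $\rho$ of a point of $K\cap F$, so
$$w\le2\max\{\langle Z_\perp,b-b'\rangle:\ b,b'\in K,\ \|b-b'\|\le\rho\}.$$
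Dudley's entropy bound controls the expectation of this maximum by $C\int_0^\rho\sqrt{\log D(t)}\,dt$, where $D(t)$ is the packing number of $K$ (van der Vaart & Wellner, 1996, Corollary 2.2.8). Thus
$$\kappa\le N(2R/\rho)^k+C'\frac\rho\sigma\sqrt{\log N+k\log(2eR/\rho)} .$$
For $R/\sigma\ge2$, the choice $\rho=R(\sigma/R)^{1/(k+1)}$ yields
$$\kappa\le C_{k,N}\,(R/\sigma)^{k/(k+1)}\sqrt{\log(R/\sigma)} .$$
For $R/\sigma<2$, the choice $\rho=R$ gives $\kappa\le C_{k,N}$. This proves the second regime stated after Theorem 3, in which $\Delta_*=O(\log^2d)$.

**Remark 2.** The term $\kappa$ cannot be removed from (4). In Example 2, take $n=d/2$, $r=1$ and $\sigma=d^{-2}$, and let $a$ be the centroid. Then $\Delta_*=O(\log^2d)$.

On $\Omega$, the projection of $a+\sigma Z$ on the affine hull of the simplex stays in the simplex. So $E(a+\sigma Z)/\sigma$ is the projection of $Z$ on a subspace of dimension $d/2+1$. Theorem 1 with $x'=x$ gives $S/d\to1/2$ in probability. Hence $P_d(a)\to0$, whereas the noncentral formula with $M=0$ gives $\alpha$.

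### C.4 Proof of Corollary 2

Let $\rho_*=Re^{-\ell_*}$. Take a maximal subset of $K$ with pairwise distances greater than $\rho_*/2$, and partition $K$ into its nearest-point cells. Each cell has diameter at most $\rho_*$ and contains the part of $K$ within $\rho_*/4$ of its center. So each cell has $\mu$-mass at least $1/H$, and there are at most $H$ cells.

By the multiplicative Chernoff bound, with probability at least $1-He^{-n/(8H)}\ge1-\delta$, every cell $V$ satisfies $\mu_n(V)\ge\mu(V)/2$. Work on this event, and let $a\in K$.

- If $2\rho_*\le\rho\le R$, then $B(a,\rho)$ contains every cell that meets $B(a,\rho/2)$.
- If $\rho_*\le\rho<2\rho_*$, then $B(a,\rho)$ contains the cell of $a$.

In both cases,
$$\mu_n(B(a,\rho))\ge\frac1{2N}\Big(\frac\rho{8R}\Big)^k .$$
Also $\mu_n(K)=1$. By Remark 1, (3) and (9) hold for $\mu_n$, with $2\cdot8^kN$ in place of $N$, whenever $\operatorname{dist}(x,K)\le R+6\sigma\sqrt d$. The proofs of items 1 and 2 of Theorem 2 and of Theorem 3 use only these estimates, Lemma 1, and properties of $K$. They therefore apply unchanged. □
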